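# Which Partners Admit a Dominating Commitment? A Dichotomy and a Sharp Threshold for Cooperative Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how an agent should commit to a policy in a cooperative Markov game when its partner responds suboptimally. For Boltzmann-rational and $\varepsilon$-greedy partners, it is known that there may be no *dominating* commitment, that is, none that is optimal from every state. For which partners does one always exist, and what is lost when it does not?

We consider every partner who computes action values with a monotone Bellman backup and then applies an arbitrary choice rule. A dominating commitment exists in every game if and only if the partner ignores these values or correctly anticipates her own mistakes. Under mild regularity, and unless P = NP, these are exactly the partners for which optimal commitment has an approximation scheme. For non-constant, shift-invariant choice rules, we determine the best regret that can be guaranteed in polynomial time, including the constant. In particular, treating a Boltzmann-rational partner as perfect is worst-case optimal among efficient methods.

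## 1 Introduction

An autonomous agent that assists a human has to allow for her mistakes. It also has to allow for the effect of its help on her plans. Suppose that the agent can unlock a door to a shortcut along a ledge, and that the human forgets that she sometimes slips. If she is already at the door, unlocking it may be best. If she starts far away, the open door may draw her off a safer route. The right policy at the door then depends on where the episode began.

Kleine Büning, George and Dimitrakakis (2022) met this effect in their model of Interactive Inverse Reinforcement Learning (IRL). They showed that a dominating commitment may fail to exist for Boltzmann-rational and $\varepsilon$-greedy partners, whereas it always exists for optimal and uniformly random ones. They suggested that its existence is tied to efficient computation, and proposed heuristics for the case where it fails.

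In this paper, we make the behavioural model the variable. We ask which models admit dominating commitments, and whether their absence obstructs every efficient algorithm or only dynamic programming. The answers depend on how well the partner predicts her own performance, which we measure by a single number $\omega$.

**Outline and Contribution.** Section 2 reviews related work and Section 3 defines the setting. Section 4 characterises the partners that admit dominating commitments (Theorem 1). It also shows that such a partner, unless she is optimal, must make heavy-tailed errors, and gives a smooth model of this kind (Theorem 2). Section 5 shows that a single game without a near-dominating commitment makes approximation NP-hard (Theorem 3). We then prove that $\omega/(1-\gamma)$ is the exact polynomial-time threshold (Theorem 4). Section 6 discusses limitations. All proofs are in the Appendix.

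## 2 Related Work

**Cooperating with suboptimal partners.** The closest results are Theorem 3 and Lemma 3 of Kleine Büning et al. (2022). They give counterexamples for two families of models, without a classification or complexity bounds. Our proof of Theorem 1 uses the layout of their examples, in which a decision of the partner precedes a decision of the leader. Dimitrakakis et al. (2017) study steering a partner who has the wrong transition model, and Yu and Ho (2022) design environments for agents with biased discounting.

A contrast similar to ours is known for present bias. Finding a motivating subgraph is NP-hard for naive agents (Tang et al., 2017; Albers and Kraft, 2019) and tractable for sophisticated ones (Kleinberg et al., 2016).

**Complexity of commitment.** Hardness is known in stochastic games where the players have different rewards (Letchford et al., 2012; Gan et al., 2022). Milec et al. (2021) prove NP-hardness against quantal followers in zero-sum and general-sum games of imperfect information. Our games have a common reward and an observed state, and our lower bound matches an algorithm. Using a stationary policy to enforce a consistent truth assignment goes back to Littman (1994).

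**Generalised backups.** Dynamic programming with monotone contractions is due to Denardo (1967). Littman and Szepesvári (1996) treat agents who account for their own exploration, and Asadi and Littman (2017) study the instability of Boltzmann averaging. Our upper bound, Proposition 1, is a routine use of this theory. Wu et al. (2024) give a related bound for reward design. Our contribution lies in the converses. The choice rule in Theorem 2 comes from the bandit literature (Abe and Long, 1999; Foster and Rakhlin, 2020).

## 3 Setting

A *game* $\mathcal G=(\mathcal S,A_1,A_2,\mathcal P,r,\gamma)$ is a finite two-agent MDP with joint reward $r:\mathcal S\to\mathbb R$ and discount factor $\gamma\in(0,1)$. We fix $A_2=\{1,\dots,k\}$ with $k\ge2$.

Agent $\mathcal A_1$ commits to a stationary policy $\pi:\mathcal S\to\Delta(A_1)$. Agent $\mathcal A_2$ then faces the MDP with transitions $\mathcal P_\pi(\cdot\mid s,b)=\mathbb E_{a\sim\pi(s)}\mathcal P(\cdot\mid s,a,b)$. A *behavioural model* assigns a stationary response to every such MDP. We write $V_\pi$ for the value function of $\pi$ together with this response. Agent $\mathcal A_1$ knows the game and the model.

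**Objective and Regret.** Let $V^*(s)=\sup_\pi V_\pi(s)$. The *regret* of $\pi$ at $s$ is $V^*(s)-V_\pi(s)$, and $\pi$ is *dominating* if its regret is zero everywhere. We measure the failure of domination by
$$\operatorname{gap}(\mathcal G)=\inf_\pi\max_s\big(V^*(s)-V_\pi(s)\big).$$

**Behavioural Models for $\mathcal A_2$.** We separate how the partner evaluates a state from how she acts in it.

**Definition 1.** A *backup* is a map $g:\mathbb R^k\to\mathbb R$ that is non-decreasing in each coordinate and satisfies $g(q+c\mathbf 1)=g(q)+c$. A *choice rule* is any map $\sigma:\mathbb R^k\to\Delta(A_2)$. The *planner* $(g,\sigma)$ responds to $\pi$ by solving
$$\hat Q_\pi(s,b)=r(s)+\gamma\sum_{s'}\mathcal P_\pi(s'\mid s,b)\,U_\pi(s'),\qquad U_\pi(s)=g\big(\hat Q_\pi(s,\cdot)\big),$$
and playing $\sigma(\hat Q_\pi(s,\cdot))$ in state $s$.

A backup is 1-Lipschitz in the maximum norm, so the *perceived value* $U_\pi$ exists and is unique.

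**Definition 2.** The *optimism* of a planner is $\phi(q)=g(q)-\sigma(q)^\top q$, and its *miscalibration* is
$$\omega=\sup_q\phi(q)-\inf_q\phi(q)\in[0,\infty].$$
The planner is *calibrated* if $\omega=0$ and *oblivious* if $\sigma$ is constant.

| Partner | Backup | Choice rule | $\omega$ |
|---|---|---|---|
| Optimal | $\max$ | greedy | $0$ |
| Boltzmann-rational | $\max$ | $\propto e^{\beta q_b}$ | $w_k/\beta$ |
| Maximum entropy | $\beta^{-1}\ln\sum_b e^{\beta q_b}$ | $\propto e^{\beta q_b}$ | $(\ln k)/\beta$ |
| $\varepsilon$-greedy | $\max$ | $\varepsilon$-greedy | $\infty$ |
| Self-aware $\varepsilon$-greedy | $(1-\varepsilon)\max+\,\varepsilon\,\mathrm{mean}$ | $\varepsilon$-greedy | $0$ |

*Table 1. Here $\beta>0$ and $\varepsilon\in(0,1)$, and ties go to the smallest index. The constant $w_k$ solves $we^w=(k-1)/e$, so $w_2\approx0.278$.*

All these rules are *shift-invariant*, meaning that $\sigma(q+c\mathbf 1)=\sigma(q)$.

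Statements about running time need some regularity. We call a planner *effective* in either of two cases: $\sigma$ is Lipschitz and both $g$ and $\sigma$ can be evaluated to $n$ bits in polynomial time, or the planner is the $\varepsilon$-greedy one of Table 1 with rational $\varepsilon$.

## 4 Cooperating with Calibrated Agents

The proofs for this section are in Appendix A.

### 4.1 Planning with the Partner's Values

Perceived and true values differ by accumulated optimism.

**Lemma 1.** *For every commitment $\pi$,*
$$U_\pi(s)-V_\pi(s)=\mathbb E\Big[\sum_{t\ge0}\gamma^t\phi\big(\hat Q_\pi(s_t,\cdot)\big)\Bigm| s_0=s\Big].$$

This suggests maximising the perceived value.

**Proposition 1.** *There is a commitment $\hat\pi$ that maximises $U_\pi$ in all states simultaneously. Its regret is at most $\omega/(1-\gamma)$ in every state. If $g$ is polynomial-time computable, regret $\omega/(1-\gamma)+\eta$ can be achieved in time polynomial in the size of the game, $\|r\|_\infty$, $1/(1-\gamma)$ and $1/\eta$.*

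For $g=\max$, we can take $\hat\pi$ to be $\mathcal A_1$'s part of an optimal joint policy.

### 4.2 Existence of Dominating Commitments

Our first theorem needs no assumption on the choice rule.

**Theorem 1.** *Fix a planner and $\gamma\in(0,1)$. Every game with discount factor $\gamma$ has a dominating commitment if and only if the planner is calibrated or oblivious.*

For $g=\max$ we have $\phi(0)=0$, so calibration means that only maximisers are played. The two positive cases noted by Kleine Büning et al. are therefore essentially the only ones in their framework.

**Corollary 1.** *A partner who applies a choice rule to her optimal $Q$-values admits dominating commitments in all games if and only if she is optimal or oblivious.*

Other backups give further positive cases, such as the last row of Table 1. We next ask which choice rules can be repaired by a suitable backup. Let $\mathbf e_b$ be the $b$-th unit vector.

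**Theorem 2.**

*(a) Suppose that $(g,\sigma)$ admits dominating commitments in all games and that $\sigma$ sometimes plays a non-maximiser. Then there are an action $b$ and $c>0$ such that $1-\sigma_b(z\mathbf e_b)\ge c/z$ for all large $z$.*

*(b) Let $\sigma_b(q)=1/\big(\beta(\mu(q)-q_b)\big)$, where $\mu(q)>\max q$ normalises the probabilities, and let $g=\mu-k/\beta$. Then $(g,\sigma)$ is a calibrated planner, every game has a deterministic dominating commitment, and $1-\sigma_b(z\mathbf e_b)\le(k-1)/(\beta z)$ for $z>0$.*

Thus no backup repairs the Boltzmann rule, whose errors decay exponentially. The inverse-gap rule in (b) is smooth, has full support, and has the fastest possible order of decay.

## 5 Cooperating with Miscalibrated Agents

The proofs for this section are in Appendix B.

### 5.1 One Counterexample Implies Hardness

The next result is not restricted to planners. A set of states is *closed* if no action leaves it. We call a behavioural model *forward-looking* if its response on a closed set depends only on the MDP restricted to that set, and not on the names of the states. Every planner is forward-looking.

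**Theorem 3.** *Suppose that a forward-looking model has $\operatorname{gap}(\mathcal G_0)>0$ in some game $\mathcal G_0$ with rational data. Then there is $c>0$ such that approximating $V^*(s_0)$ to additive error $c$ is NP-hard. This holds for games with uniformly bounded rewards and the discount factor of $\mathcal G_0$.*

With Theorem 1, this turns the suggested link between domination and computation into an equivalence.

**Corollary 2.** *Assume $\mathrm P\ne\mathrm{NP}$. For an effective planner and a fixed rational $\gamma$, the following are equivalent.*

1. *The planner is calibrated or oblivious.*
2. *Every game has a dominating commitment.*
3. *For all $B,\eta>0$, a polynomial-time algorithm approximates $V^*(s_0)$ to within $\eta$ on games with $\|r\|_\infty\le B$.*

### 5.2 The Exact Threshold

We now show that the guarantee of Proposition 1 cannot be improved.

**Theorem 4.** *Let $(g,\sigma)$ be a planner whose choice rule is shift-invariant and not constant.*

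*(a) With the supremum taken over games with discount factor $\gamma$,*
$$\lim_{\gamma\to1}\ (1-\gamma)\sup_{\mathcal G}\operatorname{gap}(\mathcal G)=\omega.$$

*(b) Let the planner be effective and let $0<\alpha<\omega$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a commitment with regret at most $\alpha/(1-\gamma)$ at a given state. This holds for games with $|A_1|=2$, $\|r\|_\infty\le B$ and $1/(1-\gamma)\le B|\mathcal S|$, where $B$ depends only on the planner and $\alpha$.*

*Proof Sketch.* We build two states with the same perceived value whose true values differ by more than $\alpha/(1-\gamma)$. The partner is indifferent between them, so in the states leading there her choices act as coin tosses. The commitment sets one bias for each variable of a formula. The transitions use the tosses to test whether the biases encode a satisfying assignment, and lead to the better state if the test succeeds. ∎

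For the two models of Kleine Büning et al. we obtain the following.

**Corollary 3.** *Fix $\eta\in(0,1/2)$ and consider games with rewards in $[0,1]$.*

*(a) Against a Boltzmann-rational partner, $\mathcal A_1$'s part of an optimal joint policy has regret at most $w_k/(\beta(1-\gamma))$. For every sufficiently large rational $\beta$, guaranteeing $1-\eta$ times this regret is NP-hard.*

*(b) Against an $\varepsilon$-greedy partner, for every rational $\varepsilon\in(0,1)$, it is NP-hard to distinguish $(1-\gamma)V^*(s_0)\ge1-\eta$ from $(1-\gamma)V^*(s_0)\le\eta$.*

Algorithm 2 of Kleine Büning et al. tracks perceived and true values and acts greedily on the latter. It outperforms the optimal joint policy in their experiments, but it has no comparable guarantee.

**Proposition 2.** *For a Boltzmann-rational partner and every $C>0$, there is a game in which every fixed point of that algorithm has regret above $C/(1-\gamma)$ at some state.*

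## 6 Discussion and Future Work

A partner who errs often is easy to assist if her plans account for her errors. A partner who errs rarely, but plans as if she never does, can make the same problem intractable. Our lower bounds hold with a known reward, so they apply to the planning step of Interactive IRL methods with these partners. It would be interesting to test whether the inverse-gap model fits human behaviour.

The results have three limitations. They concern stationary commitments, as in the original model. The sharp constant is reached as $\gamma\to1$ and is proved only for shift-invariant rules; in the other cases covered by Corollary 2 the constant is unspecified. Finally, Theorem 1 does not cover non-monotone backups such as Boltzmann averaging.

## A Proofs for Sections 3 and 4

### A.1 The Values in Table 1

The first and last rows are immediate. For the $\varepsilon$-greedy planner, $\phi=\varepsilon(\max-\mathrm{mean})$. For the maximum entropy planner, $\beta\phi(q)$ is the entropy of $\sigma(q)$, which ranges over $(0,\ln k]$.

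For the Boltzmann-rational planner, $\inf\phi=0$. Fix a maximiser of $q$, and put $z_b=\beta(\max q-q_b)$ for the other $k-1$ actions. Then
$$\beta\phi(q)=\frac{\sum_b z_be^{-z_b}}{1+\sum_b e^{-z_b}}.$$
For $w\ge0$, this is at most $w$ if and only if $\sum_b(z_b-w)e^{-z_b}\le w$. The left side has maximum $(k-1)e^{-w-1}$, attained at $z_b=w+1$. Hence $\sup\beta\phi=w_k$.

### A.2 Proof of Lemma 1

Let $M$ be the transition matrix under $\pi$ and its response. The definition of $\phi$ gives
$$U_\pi(s)=\phi(\hat Q_\pi(s,\cdot))+r(s)+\gamma(MU_\pi)(s).$$
Subtract $V_\pi=r+\gamma MV_\pi$ and iterate. ∎

### A.3 Proof of Proposition 1

Let $T_\pi$ be the operator of Definition 1, with fixed point $U_\pi$, and put $(TU)(s)=\max_{\pi(s)}(T_\pi U)(s)$. The maximum exists because $g$ is continuous. Both operators are monotone $\gamma$-contractions.

Let $\bar U=T\bar U$, and let $\hat\pi$ attain the maximum for $\bar U$ in each state. Then $U_{\hat\pi}=\bar U$. For any $\pi$, iterating $T_\pi\bar U\le\bar U$ gives $U_\pi\le\bar U$. By Lemma 1,
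$$V_{\hat\pi}\ge\bar U-\frac{\sup\phi}{1-\gamma},\qquad V_\pi\le\bar U-\frac{\inf\phi}{1-\gamma}.$$
This proves the regret bound.

By Carathéodory's theorem in $\mathbb R^k$, each maximum is attained by a mixture of at most $k+1$ actions. Restricting the weights to multiples of $1/m$ leaves at most $(|A_1|(m+1))^{k+1}$ candidates and changes $TU$ by at most $(k+1)\|U\|_\infty/m$. Since $\|\bar U\|_\infty\le(\|r\|_\infty+|g(0)|)/(1-\gamma)$, value iteration over these candidates with polynomial $m$ finds a commitment with $U_\pi\ge\bar U-\eta$. Lemma 1 then applies as before. ∎

### A.4 Conventions for the Constructions

We may assume that $g(0)=0$. Indeed, replace $g$ by $g-g(0)$ and $\sigma$ by $\sigma(\cdot+c\mathbf 1)$, where $c=\gamma g(0)/(1-\gamma)$. This lowers every $\hat Q_\pi(s,b)$ by $c$ and changes neither the responses nor $\omega$. A shift-invariant rule is unchanged.

A state is *passive* if the action of $\mathcal A_2$ has no effect there. Since $g(c\mathbf 1)=c$, both $U$ and $V$ satisfy the ordinary evaluation equation in a passive state. A *terminal of value $z$* is an absorbing state with reward $(1-\gamma)z$. It has $U=V=z$. The action of $\mathcal A_1$ has no effect unless we say otherwise.

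### A.5 Proof of Theorem 1

For a calibrated planner, Proposition 1 gives a dominating commitment. An oblivious planner with $\sigma\equiv p$ has the same responses as the calibrated planner with backup $q\mapsto p^\top q$.

Now suppose that the planner is neither calibrated nor oblivious.

*Separating perceived and true values.* Since $\phi(0)=0$, there is $q^\circ$ with $\phi(q^\circ)\ne0$. Take a state $t$ with reward zero in which action $b$ leads to a terminal of value $q^\circ_b/\gamma$. Then $U(t)-V(t)=\phi(q^\circ)$.

A passive state that moves to $t$ with probability $p$, and otherwise to a terminal of value zero, has $U-V=\gamma p\,\phi(q^\circ)$. Its reward sets $U$ freely. Let $J$ be the open interval between $0$ and $\gamma\phi(q^\circ)$. Whenever $u-v\in J$, we can thus build a state $\langle u,v\rangle$ with $U=u$ and $V=v$.

*Choosing the parameters.* Join two vectors at which $\sigma$ differs by a path of short axis-parallel steps. One step gives $q$ and $q'=q+d\mathbf e_j$ with $|d|<\gamma^2|J|$ and $\sigma(q)\ne\sigma(q')$. The set
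$$W=\{w\in\mathbb R^k:\ q_b-w_b\in\gamma^2J\ \text{ and }\ q'_b-w_b\in\gamma^2J\ \text{ for all }b\}$$
is open and non-empty. It therefore contains $w$ with $\sigma(q)^\top w\ne\sigma(q')^\top w$. After exchanging $q$ and $q'$ if necessary, a small $\tau>0$ gives $w'=w+\tau\mathbf e_j\in W$ with
$$\sigma(q)^\top w>\sigma(q')^\top w'.\tag{1}$$

*The game.* In state $s_0$, action $b$ leads to a passive state $t_b$. All these states have reward zero. From $t_b$ the game moves to $\langle q_b/\gamma^2,w_b/\gamma^2\rangle$. In $t_j$, agent $\mathcal A_1$ has a second action, which leads to $\langle q'_j/\gamma^2,w'_j/\gamma^2\rangle$ instead.

Let $x$ be the probability of this second action. Then $V(t_j)=(w_j+x\tau)/\gamma$, so only $x=1$ is optimal at $t_j$. At $s_0$, the values for $x=0$ and $x=1$ are the left and right sides of (1). Hence no commitment is dominating. ∎

If $\sigma$ is continuous at $q'$, this game has positive gap. Indeed, vanishing regret at $t_j$ forces $x\to1$, and $V(s_0)$ then tends to the right side of (1).

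### A.6 Proof of Theorem 2

(a) By Theorem 1, the planner is calibrated or oblivious. In both cases, $G(q)=\sigma(q)^\top q$ is a backup. Choose $q$ and a maximiser $b$ with $c=q_b-G(q)>0$. For $z\ge q_b-\min q$ we have $z\mathbf e_b\le q+(z-q_b)\mathbf 1$. Therefore
$$z\,\sigma_b(z\mathbf e_b)=G(z\mathbf e_b)\le G(q)+z-q_b=z-c.$$

(b) On $m>\max q$, the function $\sum_b1/(m-q_b)$ decreases from $\infty$ to $0$ in $m$, increases in each $q_b$, and is jointly convex. Hence $\mu$ is well defined, monotone and convex, and $\mu(q+c\mathbf 1)=\mu(q)+c$.

Summing $\sigma_b(q)(\mu(q)-q_b)=1/\beta$ over $b$ gives $\sigma(q)^\top q=\mu(q)-k/\beta$, so $\phi\equiv0$. By convexity, the maxima in Section A.3 are attained by pure actions. Finally, $\mu(z\mathbf e_b)>z$ gives the tail bound. ∎

## B Proofs for Section 5

### B.1 Proof of Theorem 3

For a non-empty set $T$ of states of $\mathcal G_0$, let $\ell_T(\pi)$ be the average regret of $\pi$ over $T$. Its infimum over $\pi$ is zero for singletons and positive for the whole state space. Choose a minimal $T$ with $\delta=\inf_\pi\ell_T(\pi)>0$, and split it into non-empty sets $T_0,T_1$. By minimality, and since $\ell_T$ is a convex combination of $\ell_{T_0}$ and $\ell_{T_1}$,
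$$\inf\ell_{T_0}=\inf\ell_{T_1}=0,\qquad\max\{\ell_{T_0}(\pi),\ell_{T_1}(\pi)\}\ge\delta\quad\text{for all }\pi.\tag{2}$$

By Håstad (2001), it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment falsifies at least a tenth of the clauses. Given a formula, take one copy of $\mathcal G_0$ for each variable. Put $\tau=\gamma\delta/40$ and add the following passive states.

- The positive literal of variable $i$ moves uniformly into $T_1$ in copy $i$, and the negative literal into $T_0$. Its reward is a fixed rational within $\tau$ of $-\gamma$ times the average of $V^*$ over that set.
- Each clause has reward zero, and there $\mathcal A_1$ chooses one of its literals.
- The state $s_0$ has reward zero and moves to a uniformly random clause.

We duplicate actions of $\mathcal A_1$ where needed to obtain a common action set.

Let $\pi_i$ be the restriction of a commitment to copy $i$. The copies are closed and the model is forward-looking, so copy $i$ has the values of $\mathcal G_0$ under $\pi_i$. Its two literals therefore have values within $\tau$ of $-\gamma\ell_{T_1}(\pi_i)$ and $-\gamma\ell_{T_0}(\pi_i)$.

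If the formula is satisfiable, the first part of (2) gives $V^*(s_0)\ge-\gamma^2\tau$.

In the other case, take any commitment and declare variable $i$ true if $\ell_{T_1}(\pi_i)<\delta$. By (2), every false literal has value at most $\tau-\gamma\delta$. Every literal has value at most $\tau$. Hence $V^*(s_0)\le\gamma^2(\tau-\gamma\delta/10)$.

The two bounds differ by $\gamma^3\delta/20$, so any $c<\gamma^3\delta/40$ works. ∎

### B.2 Proof of Corollary 2

Statements 1 and 2 are equivalent by Theorem 1. For a calibrated planner, $V^*=\bar U-g(0)/(1-\gamma)$, which Section A.3 approximates. Oblivious planners reduce to this case. Thus 1 implies 3.

If 1 fails, Theorem 3 refutes 3 once we have a rational game with positive gap. For Lipschitz $\sigma$, the game of Section A.5 has positive gap. Moreover, $V_\pi$ is jointly continuous in $(\pi,\mathcal P,r)$ and commitments form a compact set. A nearby rational game therefore has positive gap as well.

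For the $\varepsilon$-greedy planner, use the vectors $(\pm d/2,0,-1,\dots,-1)$ in Section A.5, with a small rational $d>0$. The choice rule differs at these vectors and is locally constant at both. All other parameters can be chosen rational. ∎

### B.3 Proof of Theorem 4

Proposition 1 gives the upper bound in (a). For the lower bounds, fix $0<\alpha<\omega$.

**Constants.** Since $\phi$ is shift-invariant, there are $q^+,q^-$ with
$$g(q^+)=g(q^-)=0,\qquad\alpha':=\phi(q^-)-\phi(q^+)>\alpha.$$
Since $\sigma$ is not constant, it differs at the two ends of some segment $q(x)=q(0)+xd\,\mathbf e_j$, where $x\in[0,1]$ and $d>0$. Choose an action $b^*$ such that $p(x)=\sigma_{b^*}(q(x))$ satisfies $D:=p(1)-p(0)>0$.

Let $K$ bound the maximum norms of $q^\pm$, $q(0)$ and $q(1)$. Choose a rational $\kappa\in(0,1/2)$ with
$$\zeta:=\alpha'(1-2\kappa)-8K\kappa-\alpha>0.$$

**A randomised test.** Let $F$ be a CNF formula with $N$ occurrences of literals. Give each variable $i$ a parameter $x_i\in[0,1]$ and a coin with bias $p(x_i)$. Take an integer $n\ge8D^{-2}\ln(2N/\kappa)$ of this order, and put $L=nN$.

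The test goes through the clauses in order. For each literal, it tosses the coin of its variable $n$ times. A positive literal passes if the frequency of heads is at least $p(0)+3D/4$. A negative literal passes if the frequency is at most $p(0)+D/4$. The test always makes all $L$ tosses, and accepts if every clause has a passing literal. Let $\operatorname{acc}(x)$ be the probability of acceptance.

By Hoeffding's inequality, with probability at least $1-\kappa$ all $N$ frequencies differ from their means by less than $D/4$. Define the *rounding* of $x$ by declaring variable $i$ true if $p(x_i)>p(0)+D/2$. On the above event, every passing literal is true under the rounding. If $x$ is Boolean, every true literal also passes. Consequently,
$$\begin{aligned}\operatorname{acc}(x)&\ge1-\kappa&&\text{if $x$ is a satisfying Boolean assignment},\\ \operatorname{acc}(x)&\le\kappa&&\text{if the rounding of $x$ falsifies $F$}.\end{aligned}\tag{3}$$
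Nothing is assumed about $p$ on $(0,1)$.

The test stores only a counter and two bits. It is therefore a graph with $L$ layers of at most $4(n+1)$ nodes, followed by two nodes *accept* and *reject*. All nodes in layer $l$ toss the coin of the same variable $i(l)$. Let $s_0$ be the initial node.

**The game.** Take any $\gamma$ with $1-\gamma\le\kappa/L$. Put $\lambda=\kappa(1-\gamma)$ and $\bar\gamma=\gamma(1-\lambda)$, so that $1-\bar\gamma=(1-\gamma)(1+\gamma\kappa)$.

Each variable has a passive state $v_i$ with reward zero. There $\mathcal A_1$ chooses between terminals of values $q_j(0)/(\gamma^2\lambda)$ and $q_j(1)/(\gamma^2\lambda)$. We identify a commitment with the probabilities $x_i$ of the second choice. Then
$$U(v_i)=V(v_i)=q_j(x_i)/(\gamma\lambda).$$

Each node of the test becomes a state with reward zero. We associate the vector $q(x_{i(l)})$ with the nodes of layer $l$, the vector $q^+$ with *accept*, and $q^-$ with *reject*. In a node with vector $q$, action $b$ has the following effect.

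- With probability $\lambda$, the game exits to a state with $U=V=q_b/(\gamma\lambda)$. This state is $v_{i(l)}$ if the node is in layer $l$ and $b=j$. Otherwise $q_b$ does not depend on $x$, and the state is a terminal.
- With probability $1-\lambda$, the game follows the test, counting $b^*$ as heads and any other action as tails. The nodes *accept* and *reject* return to themselves.

All rewards are at most $K/(\gamma^2\kappa)\le4K/\kappa$ in absolute value.

**The response.** At *accept* and *reject*, $U=g(q^\pm)+\bar\gamma U$, so both have $U=0$. Their true values are $-\phi(q^\pm)/(1-\bar\gamma)$.

Suppose that all nodes following layer $l$ have the same perceived value $u$. Then every node of layer $l$ has
$$\hat Q=q(x_{i(l)})+\bar\gamma u\mathbf 1.$$
These nodes again share one perceived value. By shift-invariance, the partner plays $\sigma(q(x_{i(l)}))$ in each of them. By backward induction, she performs exactly the coin tosses of the test. Exits are independent of her actions, so
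$$V_x(s_0)=\sum_{l=1}^L\bar\gamma^{\,l-1}\sigma\big(q(x_{i(l)})\big)^\top q(x_{i(l)})+\frac{\bar\gamma^L}{1-\bar\gamma}\big(\alpha'\operatorname{acc}(x)-\phi(q^-)\big).\tag{4}$$

Multiply (4) by $1-\gamma$. The sum then contributes at most $K\kappa$ in absolute value. The last bracket is a convex combination of the numbers $\sigma(q^\pm)^\top q^\pm$, so its absolute value is at most $K$. Its coefficient becomes $\bar\gamma^L/(1+\gamma\kappa)$, which lies in $[1-3\kappa,1]$ because $\bar\gamma^L\ge1-2\kappa$. Hence
$$\big|(1-\gamma)V_x(s_0)-\alpha'\operatorname{acc}(x)+\phi(q^-)\big|\le4K\kappa.$$
If $F$ is satisfiable, (3) now shows that every commitment satisfies
$$(1-\gamma)\big(V^*(s_0)-V_x(s_0)\big)\ge\alpha+\zeta-\alpha'\big(\operatorname{acc}(x)-\kappa\big).\tag{5}$$

**Part (a).** Take one variable and two formulas, consisting of its positive and its negative literal. Attach both tests to the same state $v_1$. Each formula is satisfiable, but any rounding falsifies one of them. By (3) and (5), every commitment has regret at least $\alpha/(1-\gamma)$ at one of the two initial nodes. This holds for all $\gamma$ close to one, and $\alpha<\omega$ was arbitrary.

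**Part (b).** Given a 3-CNF formula, take $\gamma=1-\kappa/L$. The game has polynomial size and rational transitions, and $1/(1-\gamma)\le|\mathcal S|/\kappa$.

For the $\varepsilon$-greedy planner, all vectors can be chosen rational. For Lipschitz $\sigma$, continuity lets us choose $q(0)$ and $d$ rational, and $q^\pm$ of the form $y-g(y)\mathbf 1$ with $y$ rational. The rewards are then computable in polynomial time. Rounding them by $\tau$ changes $\hat Q$ by at most $\tau/(1-\gamma)$, the response by $O(\tau/(1-\gamma))$, and each $V_x$ by $O(\tau/(1-\gamma)^3)$. So $O(\log L)$ bits suffice to keep every regret within $\zeta/(2(1-\gamma))$ of its exact value.

Run the supposed algorithm on the rounded game, and let $x$ be its output. If $F$ is satisfiable, (5) gives $\operatorname{acc}(x)\ge\kappa+\zeta/(2\alpha')$. Otherwise, (3) gives $\operatorname{acc}(x)\le\kappa$. A pass through the layers computes $\operatorname{acc}(x)$ to any constant accuracy in polynomial time, which decides satisfiability. ∎

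### B.4 Proof of Corollary 3

(a) The upper bound is Proposition 1. For the lower bound, apply Theorem 4(b) with inverse temperature $1$ and $\alpha=(1-\eta)w_k$, taking $B$ to be an integer. For $\beta\ge2B$, replace $r$ by $(r+B)/\beta\in[0,1]$. A partner with inverse temperature $\beta$ then gives the original responses, and all regrets are divided by $\beta$.

(b) Use the game of Section B.3 with $q^+=0$, a rational bound $K$ for $q(0)$ and $q(1)$, and a rational $\kappa\le\eta/6$. Put
$$\theta=\varepsilon(k-1)/k,\qquad R=4K/\kappa^2,\qquad1-\gamma=\kappa\theta/(2L).$$
Redefine *reject* so that action 1 stays there and every other action leads to an absorbing state with reward $-R$. Its perceived value is still zero, so the partner still performs the test. She leaves *reject* with probability $\theta$ at each step, which gives
$$(1-\gamma)V(\textit{reject})=-R\,\frac{\gamma\theta}{1-\gamma+\gamma\theta}\in[-R,-(1-\kappa)R].$$

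The estimates following (4) show that $(1-\gamma)V_x(s_0)/R$ is within $4\kappa$ of $\operatorname{acc}(x)-1$. All rewards lie in $[-R,\kappa R]$. Replacing $r$ by $(r+R)/((1+\kappa)R)$ maps them into $[0,1]$ and preserves the responses. By (3), $(1-\gamma)V^*(s_0)$ is then at least $1-6\kappa$ if $F$ is satisfiable, and at most $5\kappa$ otherwise. ∎

### B.5 Proof of Proposition 2

At a fixed point of the algorithm, its two value functions are $U_\pi$ and $V_\pi$. In each passive state, $\pi$ maximises the expected next value of $V_\pi$.

Fix $q^-$ with $\max q^-=0$ and $\phi(q^-)>0$. A *decoy* is a copy of the *reject* node of Section B.3, with its terminals and with $\lambda=1-\gamma$. It has
$$U-V=\Gamma:=\phi(q^-)/(1-\gamma^2).$$
Adding a constant to all its rewards sets $U$ freely.

Put $z_h=-h\Gamma/4$, and let $t_0$ be a terminal of value zero. For $h=1,\dots,m$, add two states with reward zero.

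- In $f_h$, action 1 of $\mathcal A_2$ leads to a decoy with $U=z_{h-1}+\Gamma/2$ and $V=z_{h-1}-\Gamma/2$. Her other actions lead to $t_{h-1}$.
- In the passive state $t_h$, agent $\mathcal A_1$ chooses between $f_h$ and a terminal of value $z_h$.

Fix $m$ and let $\gamma\to1$, so that $\Gamma\to\infty$. We show by induction that the algorithm chooses the terminal at every $t_h$. The induction hypothesis gives $U(t_{h-1})=V(t_{h-1})=\gamma z_{h-1}$. At $f_h$, the partner therefore chooses the decoy with probability $1-o(1)$, and
$$V(f_h)=z_{h-1}-\Gamma/2+o(\Gamma)<z_h.$$
This completes the induction, and the algorithm obtains $V(t_m)=-\gamma m\Gamma/4$.

Always choosing $f_h$ gives $U(t_m)\ge0$, since $\mathcal A_2$ can then reach $t_0$. By Lemma 1, this commitment has $V(t_m)\ge-\omega/(1-\gamma)$. The algorithm's regret at $t_m$, multiplied by $1-\gamma$, is thus at least $m\phi(q^-)/8-\omega-o(1)$. This exceeds $C$ for large $m$. ∎
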